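\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Cross-validated PCA of Gaussian latent features:\\
how structured noise can pull a power law towards Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cross-validated principal component analysis (cvPCA) is a standard way of measuring a power-law signal spectrum from two noisy repeats of an experiment. We determine what it measures in a Gaussian latent feature model with structured noise, as the dimensions grow in proportion. Consider ranks above the noise floor at which the signal and noise spectra are locally regular, many signal channels mix, and the signal share exceeds the sampling error. We prove that each cvPCA value there equals, to leading order, the eigenvalue of its component times the local fraction of channels that carry signal. If the signal and noise exponents are $\alpha$ and $\beta$, and noise channels dominate, the reported exponent is $1+(\beta/\alpha)(\alpha-1)$. Independent noise with log-normally spread variances gives the exponent $1$ over a polynomial range of ranks, for every $1<\alpha<2$ and every fixed signal-to-noise ratio. We also prove that a reweighting of the same output estimates every $\alpha>1$ consistently, for any unknown positive definite noise covariance of bounded mean variance.
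\end{abstract}

\maketitle

\section{Introduction}

One of the best-known power-law spectra in biology is that of mouse visual cortex, where the stimulus-driven variance along the $r$-th principal component was found to decay with an exponent close to $1$~\cite{stringer}. This value matters because it is the limit of the bound that a smooth code of high-dimensional stimuli must obey. The measurement uses cvPCA: components are computed from one repeat of the experiment, and the covariance between two repeats is evaluated along them. Noise is independent between repeats and cancels from this covariance on average. It still helps to choose and order the components. The problem is to find what the resulting curve says about the signal.

The question has been approached from several sides. The partial sums of cvPCA are, in expectation, lower bounds for those of the signal spectrum~\cite{stringer}. Pospisil and Pillow~\cite{pospisil} showed by argument and simulation that cvPCA is biased when signal and noise eigenvectors differ. They proposed a moment estimator, related to that of~\cite{kong}, and found a steeper cortical tail. Theirs is the closest work to ours. We know of no earlier formula for the biased exponent.

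In random matrix theory, averaged overlaps of sample and population eigenvectors are classical~\cite{ledoit,bun}. Individual eigenvectors have been treated for regular covariance spectra~\cite{linpan,nyk}, for deformed Wigner matrices~\cite{benigni}, and for well-separated components of decaying spectra~\cite{jirak}. Dimension-free resolvent laws that cover power-law spectra are given in~\cite{cheng}. For sums of Wigner matrices, each eigenvalue is shared among the summands in fixed proportions~\cite{bao}. Our main theorem is an equipartition law of that kind. It concerns an unbounded spectrum, components that are not separated, and a signal share that may vanish as a power of the dimension.

We work in the latent feature model of Fleig~\cite{fleig}, who derived its eigenvalue density and outlier laws under isotropic noise. That article leaves open the effect of structured noise, the mixing of channels of comparable weight, and the conditions under which a power law can be resolved. For cvPCA these questions are linked. Signal and noise channels of similar variance mix, so the variance of one signal channel is spread over many components. Theorem~\ref{thm:main} computes the share that each component receives, at ranks that lie above the noise floor and satisfy explicit regularity and mixing conditions. At such ranks, if the spectra are power laws and noise channels dominate, the apparent exponent obeys
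\begin{equation}\label{eq:exponent}
\alpha_{\rm cv}-1=\frac{\beta}{\alpha}\,(\alpha-1).
\end{equation}
Noise that decays more slowly than the signal therefore moves the exponent towards the Zipf value $1$. For log-normal noise variances and $1<\alpha<2$ it reaches that value in the limit. Theorem~\ref{thm:count} shows how to undo the distortion above the noise floor, without a model of the noise.

Section~\ref{sec:model} introduces the two-repeat model. Section~\ref{sec:exact} compares a single principal component with a Gaussian vector. Section~\ref{sec:law} proves the law of the cvPCA values, and Section~\ref{sec:power} evaluates it for power laws. Section~\ref{sec:fix} gives the corrected estimator, and Section~\ref{sec:disc} discusses the scope of the results. The longer proofs are in the appendices.

\section{Model and conventions}\label{sec:model}

The two repeats are the $T\times N$ matrices
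\begin{equation}
\m X:=\m U\m V+\m R\,\Gam^{1/2},\qquad
\m X':=\m U\m V+\m R'\Gam^{1/2}.
\end{equation}
All entries of $\m U,\m V,\m R,\m R'$ are independent centred Gaussians. Those of $\m U,\m R,\m R'$ have variance $1$. The $\ell\times N$ matrix $\m V$ has rows $v_m^\top$ and $\operatorname{Var}V_{mn}=s_m/N$, where $s_1\ge\dots\ge s_\ell>0$. The noise covariance $\Gam$ is deterministic and positive definite, with eigenvalues $\nu_1\ge\dots\ge\nu_N$. By the rotational invariance of $\m V$ we may take it diagonal. The model of~\cite{fleig} has $s_m=Nm^{-\alpha}$ and $\Gam=\sigma^2\m I$.

Let $\lambda_1>\lambda_2>\cdots$ be the nonzero eigenvalues of $\m W:=\m X^\top\m X/T$, with unit eigenvectors $u_r$. The cvPCA values are
\begin{equation}
c_r:=\frac1T\,(\m Xu_r)^\top(\m X'u_r).
\end{equation}
They are used as estimates of $s_r$.

We call the $s_m$ and $\nu_n$ the variances of the signal and noise \emph{channels}, and write $x_1\ge x_2\ge\cdots$ for the two lists pooled. The numbers of signal channels and of all channels with variance above $x$ are $n_S(x)$ and $n(x)$. The effective dimensions at level $x$ are
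\begin{equation}
d_S(x):=\sum_m\frac{s_m}{s_m+x},\qquad
d(x):=d_S(x)+\sum_n\frac{\nu_n}{\nu_n+x}.
\end{equation}
A level is \emph{above the floor} if $d(x)=o(N)$.

Throughout, $N\to\infty$, $N/T\to q\in(0,\infty)$, and $\ell\le N^{O(1)}$. The variances may depend on $N$. We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$. The relation $a\simeq b$ means that, for each fixed $\varepsilon>0$, $|a/b-1|\le\varepsilon$ with overwhelming probability. If this holds along every sequence of ranks in some range, a union bound shows that it holds for all those ranks simultaneously. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$, and a scalar added to a matrix multiplies the identity.

\subsection{Calculation setup}

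Given $\m V$, the signal covariance, the total covariance and their ratio are
\begin{equation}
\Sig:=\m V^\top\m V,\qquad \m C:=\Sig+\Gam,\qquad
\Pj:=\m C^{-1/2}\Sig\m C^{-1/2}.
\end{equation}
Note that $0\le\Pj\le1$. The eigenpairs of $\m C$ are $(\kappa_i,e_i)$. Gaussian regression removes the second repeat from the problem.

\begin{lemma}\label{lem:reg}
Conditionally on $\m V$ and $\m X$,
\begin{equation}
\frac{c_r}{\lambda_r}=u_r^\top\m C^{-1}\Sig\,u_r+\zeta_r,
\end{equation}
where the $\zeta_r$ are independent centred Gaussians of variance at most $u_r^\top\m Cu_r/(T\lambda_r)$.
\end{lemma}

\begin{proof}
Given $\m V$, we have $\m X'=\m X\m C^{-1}\Sig+\m Y$, where $\m Y$ is independent of $\m X$ and has independent Gaussian rows of covariance $\m C-\Sig\m C^{-1}\Sig\le\m C$. Thus $\zeta_r=(\m Xu_r)^\top\m Yu_r/(T\lambda_r)$. The vectors $\m Xu_r$ are orthogonal, with squared norms $T\lambda_r$.
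\end{proof}

Next put $\m S:=\operatorname{diag}(s_m)$ and
\begin{equation}
\m B:=\begin{pmatrix}\m V\\ \Gam^{1/2}\end{pmatrix},\qquad
\m K:=\m B\m B^\top,\qquad \m D:=\E\m K=\m S\oplus\Gam .
\end{equation}
Since $\m C=\m B^\top\m B$, the nonzero eigenvalues of $\m K$ are the $\kappa_i$. In the proofs we rescale all variances so that the level under study is $x=1$, and we write $d=d(1)$ and $d_S=d_S(1)$. The following lemma is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:sand}
Let $t\ge1$ and $d+t\ll N$. There is $\epsilon\asymp\sqrt{(d+t)/N}$ such that, with probability $1-O(e^{-t})$,
\begin{gather}
e^{-\epsilon}(\m D+1)\le\m K+1\le e^{\epsilon}(\m D+1),\label{eq:sandK}\\
\tr\Sig(\m C+1)^{-1}\le3d_S+1,\qquad \tr\m C(\m C+1)^{-1}\le3d+1,\label{eq:traces}\\
e^{-\epsilon}(\m C+1)\le\m W+1\le e^{\epsilon}(\m C+1).\label{eq:sandW}
\end{gather}
In particular $|\log[(\lambda_r+1)/(x_r+1)]|\le2\epsilon$ for all $r\le\min(N,T)$. Equation~\eqref{eq:sandK} also holds with this probability when a given column of $\m V$ is set to zero.
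\end{lemma}

\section{Exact representation of a principal component}\label{sec:exact}

In this section $\m C$ is any fixed positive definite matrix, the rows of $\m X$ are independent $\mathcal N(0,\m C)$, and $N\ge10$, $T\ge2$. We attach to each component the auxiliary variable
\begin{equation}\label{eq:tau}
\tau_r:=\frac{\chi_r}{T\,u_r^\top\m Cu_r},
\end{equation}
where the $\chi_r$ are chi-squared with $T+1$ degrees of freedom and independent of the data. For $\lambda,\tau>0$ define
\begin{equation}\label{eq:H}
\m H(\lambda,\tau):=\bigl(T\lambda\,\m C^{-1}+T\tau\,\m C-\theta\bigr)^{-1},
\end{equation}
where $\theta$ is the unique real number for which $\m H$ is positive definite with trace $1$.

\begin{proposition}\label{prop:compare}
Let $\mathcal E(\lambda,\tau)$ be a measurable family of subsets of the unit sphere, each invariant under $u\mapsto-u$. Suppose that $\Prob\{g/|g|\in\mathcal E(\lambda,\tau)\}\le p$ for all $(\lambda,\tau)$, where $g\sim\mathcal N(0,\m H(\lambda,\tau))$. Then
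\begin{equation}
\Prob\{u_r\in\mathcal E(\lambda_r,\tau_r)\text{ for some }r\}\lesssim N^7\sqrt p,
\end{equation}
with an absolute constant.
\end{proposition}

Gaussian concentration therefore passes to every principal component, whatever the spectrum of $\m C$. The proof splits off one singular triple, as is done for real eigenvalues in~\cite{eks}.

\begin{proof}
Write $\m X=\sigma\,lu^\top+\m Y$ with $\sigma>0$, unit vectors $l$ and $u$, $\m Yu=0$ and $\m Y^\top l=0$. We regard $\m Y$ as a map from $u^\perp$ to $l^\perp$. Each singular triple of $\m X$ gives two such decompositions. The only nontrivial block of the differential is
\[
(dl,du)\mapsto(\sigma\,dl-\m Y du,\ \sigma\,du-\m Y^\top dl),
\]
so the Jacobian is $\sigma^{N-T}|\det(\sigma^2\m I_{T-1}-\m Y\m Y^\top)|$. The Gaussian weight factorises, because
\[
\tr\m X\m C^{-1}\m X^\top=\sigma^2u^\top\m C^{-1}u+\tr\m Y\m C^{-1}\m Y^\top .
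\]

The restriction of the form $\m C^{-1}$ to $u^\perp$ has determinant $u^\top\m Cu/\det\m C$. The corresponding Gaussian has covariance $\m C_u=\m C-\m Cuu^\top\m C/(u^\top\m Cu)$. Up to factors independent of $u$, the integral over $\m Y$ is therefore
\[
(u^\top\m Cu)^{-(T-1)/2}\;\E\bigl|\det(\sigma^2-\m Z\m C_u\m Z^\top)\bigr|,
\]
with $\m Z$ a standard Gaussian $(T-1)\times N$ matrix. Put $\m A=\sigma^2-\m Z\m C\m Z^\top$. By the rank-one determinant formula, the determinant equals $u^\top\m Qu/(u^\top\m Cu)$, where
\[
\m Q=(\det\m A)\,\m C+\m C\m Z^\top(\operatorname{adj}\m A)\m Z\m C
\]
does not depend on $u$.

Given $u$, the density of $\tau$ is a function of $\tau$ alone times $(u^\top\m Cu)^{(T+1)/2}e^{-T\tau u^\top\m Cu/2}$. This cancels all powers of $u^\top\m Cu$. With $\sigma^2=T\lambda$ and a random sign on each $u_r$, the expected counting measure of the points $(\lambda_r,\tau_r,u_r)$ is thus
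\begin{equation}\label{eq:exact}
a(\lambda,\tau)\;e^{-\frac12u^\top\m H(\lambda,\tau)^{-1}u}\;\E|u^\top\m Qu|\;d\lambda\,d\tau\,du
\end{equation}
for some function $a\ge0$. Its total mass is $\min(N,T)$.

Appendix~\ref{app:sphere} shows that, for every $\m Q$, every positive definite $\m H$ of trace $1$, and every measurable $\mathcal E$,
\begin{equation}\label{eq:sphere}
\int_{\mathcal E}e^{-\frac12u^\top\m H^{-1}u}|u^\top\m Qu|\,du
\lesssim N^6\,\Prob\{g/|g|\in\mathcal E\}^{1/2}\int e^{-\frac12u^\top\m H^{-1}u}|u^\top\m Qu|\,du .
\end{equation}
Averaging over $\m Q$ and integrating against $a(\lambda,\tau)$ bounds the expected number of $r$ with $u_r\in\mathcal E(\lambda_r,\tau_r)$ by $O(N^7\sqrt p)$.
\end{proof}

\section{The cross-validated spectrum at leading order}\label{sec:law}

\subsection{The rank-by-rank law}

The law involves two local densities. Near the level $x$, there are $\rho_S$ signal channels and $\rho$ channels in total per unit of log-variance.

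\begin{theorem}\label{thm:main}
Let $r=r_N$ be a sequence of ranks and put $x=x_r$. Suppose there are sequences $\delta\to0^+$ and $0<\rho_S\le\rho$, with $f:=\rho_S/\rho$, that satisfy the following conditions.
\begin{itemize}
\item[(A1)] Distance from the floor: $\rho+d(x)+d_S(x)/f\ll N\delta^2$.
\item[(A2)] Local regularity: uniformly over intervals $J\subset[-\delta,\delta]$,
\begin{align*}
\#\{m:\log(s_m/x)\in J\}&=\rho_S|J|+o\bigl(\rho_S(|J|+\rho/N)\bigr),\\
\#\{n:\log(\nu_n/x)\in J\}&=(\rho-\rho_S)|J|+o\bigl(\rho(|J|+\rho/N)\bigr).
\end{align*}
\item[(A3)] Mixing and visibility: $\rho_S\rho\gg N\log N$ and $f\gg\sqrt{(\log N)/N}$.
\end{itemize}
Then
\begin{equation}\label{eq:law}
\lambda_r\simeq x_r,\qquad c_r\simeq\frac{\rho_S}{\rho}\,x_r .
\end{equation}
\end{theorem}

The proof explains (A3). The Gaussian vector that models $u_r$ is spread over about $\rho^2/N$ channels, of which $\rho_S\rho/N$ carry signal. The first condition makes this number large. The second makes the signal share exceed the error $\zeta_r$ of Lemma~\ref{lem:reg}.

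\subsection{The population resolvent}

Assume (A1)--(A3) and set $x=1$. Since $N\delta^2\gg\rho\gg\sqrt N$, we can choose $t$ with
\begin{equation}\label{eq:t}
\log N\ll t\ll\min\{N\delta^2,\ \rho_S\rho/N,\ Nf^2\}.
\end{equation}
Lemma~\ref{lem:sand} then holds with overwhelming probability and $\epsilon\ll\delta$. Put $\vartheta_0:=\rho/T$ and fix $\vartheta_1$ with $\epsilon+\vartheta_0\ll\vartheta_1\ll\delta$. We use spectral parameters
\begin{equation}\label{eq:domain}
\omega=|\omega|e^{i\vartheta},\qquad \bigl|\log|\omega|\bigr|\le\tfrac23\delta,\qquad \vartheta_0\le\vartheta\le\vartheta_1 .
\end{equation}
They satisfy $\eta:=\im\omega=(1+o(1))\vartheta$ and
\begin{equation}\label{eq:angle}
|\kappa-\omega|\gtrsim\vartheta\,(\kappa+1)\qquad\text{for all }\kappa\ge0.
\end{equation}
Let $\m G:=(\m C-\omega)^{-1}$, $I(\omega):=\im\tr\m C\m G$ and $I_S(\omega):=\im\tr\Sig\m G$.

\begin{lemma}\label{lem:local}
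With overwhelming probability over $\m V$, uniformly over those $\omega$ in Eq.~\eqref{eq:domain} for which $I(\omega)\le2T\vartheta$,
\begin{equation}
I(\omega)=\pi\rho+o(N\vartheta),\qquad I_S(\omega)=\pi\rho_S+o(fN\vartheta).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:local}. The normalisation $\tr\m H=1$ will supply the bound $I\le2T\vartheta$.

\subsection{Proof of Theorem~\ref{thm:main}}

We have $r\le2d\ll N$, so Lemma~\ref{lem:sand} gives $\lambda_r=1+O(\epsilon)$ and $u_r^\top\m Cu_r=1+O(\epsilon)$. Also $\chi_r/T=1+O(\sqrt{t/N})$ with overwhelming probability. Call $(\lambda,\tau)$ \emph{typical} if $|\log\lambda|$ and $|\log\tau|$ are at most $\delta/2$. Then $(\lambda_r,\tau_r)$ is typical with overwhelming probability. Fix a typical pair, and fix $\m V$ satisfying Eq.~\eqref{eq:traces} and the conclusion of Lemma~\ref{lem:local}.

\emph{The covariance $\m H$.} Take $|\omega|^2=\lambda/\tau$, which is allowed by Eq.~\eqref{eq:domain}. Then
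\[
T\lambda\,\m C^{-1}+T\tau\,\m C-2T\tau|\omega|\cos\vartheta=T\tau\,\m C^{-1}|\m C-\omega|^2 .
\]
The inverse of this positive definite matrix has trace $\Theta(\vartheta):=I(\omega)/(T\tau\eta)$. Equations~\eqref{eq:traces} and~\eqref{eq:angle} give $\Theta(\vartheta_1)\lesssim(d+1)/(N\vartheta_1^2)\to0$. If $\Theta(\vartheta_0)\le1$, then Lemma~\ref{lem:local} applies at $\vartheta_0$ and gives $\Theta(\vartheta_0)=\pi+o(1)$, a contradiction.

Hence $\Theta(\vartheta)=1$ for some $\vartheta\in(\vartheta_0,\vartheta_1)$. Lemma~\ref{lem:local} applies at this point and gives $T\vartheta=(\pi+o(1))\rho$. By the uniqueness of $\theta$ in Eq.~\eqref{eq:H},
\begin{equation}\label{eq:mean}
\m H=\frac{\m C}{T\tau|\m C-\omega|^2},\qquad
\tr\Pj\m H=\frac{I_S(\omega)}{I(\omega)}=(1+o(1))f .
\end{equation}
The first expression has the form of the averaged overlap of~\cite{ledoit}.

\emph{Concentration of the Gaussian vector.} Put $w:=\rho^2/N\asymp N\vartheta^2$. By Eq.~\eqref{eq:angle}, $\|\m H\m C^j\|\lesssim1/w$ for $j=-1,0,1$. Write $g=\m H^{1/2}\xi$ with $\xi$ standard Gaussian. Then $g^\top\m C^{-1}\Sig g=\xi^\top\m A\xi$, where
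\[
\m A=(\m H\m C^{-1})^{1/2}\,\Pj\,(\m H\m C)^{1/2}.
\]
Since $0\le\Pj\le1$,
\[
\tr\m A=\tr\Pj\m H,\qquad \|\m A\|\lesssim\frac1w,\qquad
\|\m A\|_2^2\lesssim\frac1w\tr\Pj\m H\m C .
\]
Separating the eigenvalues $\kappa_i\le2$ from the others, and using Eq.~\eqref{eq:traces}, (A1) and (A3), we find
\[
\tr\Pj\m H\m C\le2\tr\Pj\m H+O(T^{-1})\tr\Sig(\m C+1)^{-1}\lesssim f .
\]
Now $fw=\rho_S\rho/N\gg t$. Inequality (G1) of Appendix~\ref{app:gauss} shows that, with probability $1-O(e^{-t})$,
\[
g^\top\m C^{-1}\Sig g=\tr\Pj\m H+O\bigl(\sqrt{tf/w}+t/w\bigr)=(1+o(1))f,
\qquad |g|^2=1+O\bigl(\sqrt{t/w}\bigr).
\]
These estimates are uniform over typical pairs.

\emph{Transfer to $u_r$.} Fix $\varepsilon>0$. For typical pairs let $\mathcal E(\lambda,\tau)$ be the set where $|u^\top\m C^{-1}\Sig u-f|>\varepsilon f$, and for other pairs let it be empty. Proposition~\ref{prop:compare} with $p=O(e^{-t})$ gives $u_r^\top\m C^{-1}\Sig u_r\simeq f$. Finally $|\zeta_r|\lesssim\sqrt{t/N}\ll f$ with overwhelming probability, and Lemma~\ref{lem:reg} yields Eq.~\eqref{eq:law}. \qed

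\section{Power-law hierarchies and the apparent exponent}\label{sec:power}

In this section $s_m=Nm^{-\alpha}$ with $\alpha>0$ fixed, and $\ell\asymp N$. As a baseline, take isotropic noise and a rank with $s_r\gg\sigma^2$ and $\sqrt{N\log N}\ll r\ll N$. Then $\rho=\rho_S=r/\alpha$, and Theorem~\ref{thm:main} gives $c_r\simeq s_r$. Here cvPCA is consistent.

For structured noise put
\begin{equation}
m_r:=(N/\nu_r)^{1/\alpha}.
\end{equation}
Up to rounding, this is the number of signal channels above the $r$-th noise channel. Noise channels dominate at rank $r$ when $m_r\ll r$. In that case
\begin{equation}\label{eq:pool}
\nu_r\le x_r\le\nu_{r-\lfloor m_r\rfloor}.
\end{equation}

\subsection{Power-law noise}

\begin{corollary}\label{cor:power}
Let $\nu_n=b\,(N/n)^\beta$, with $\beta>0$ fixed and $b=b_N>0$. Suppose that
\begin{equation}\label{eq:window}
m_r\ll r\ll N,\qquad r\,m_r\gg N\log N,\qquad m_r/r\gg\sqrt{(\log N)/N}.
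\end{equation}
If $\alpha\le1$, suppose also that $r\,d_S(\nu_r)\ll Nm_r$. Then
\begin{equation}\label{eq:cvpower}
c_r\simeq\frac\beta\alpha\,\frac{m_r\nu_r}{r}
=\frac\beta\alpha\,N^{1/\alpha}\bigl(bN^\beta\bigr)^{1-1/\alpha}\;r^{-\alpha_{\rm cv}},
\end{equation}
with $\alpha_{\rm cv}$ given by Eq.~\eqref{eq:exponent}. In particular, for fixed $b$, $1<\alpha<2$, $0<\beta<1$ and $\varepsilon>0$, this holds simultaneously for
\begin{equation}\label{eq:gamma}
N^{\gamma+\varepsilon}\le r\le N^{1-\varepsilon},\qquad
\gamma:=\max\Bigl\{\frac{1-\beta}{\alpha-\beta},\ 1-\frac1{\alpha+\beta}\Bigr\}<1 .
\end{equation}
\end{corollary}

\begin{proof}
Equation~\eqref{eq:pool} gives $x_r/\nu_r\to1$. Take $\rho_S=m_r/\alpha$ and $\rho=r/\beta$. Then (A3) follows from Eq.~\eqref{eq:window}. For any $\delta\to0$, the two counts in (A2) are $(1+o(1))\rho_S|J|+O(1)$ and $(1+o(1))\rho|J|+O(1)$. Since $\rho_S\ll\rho$ and $\rho_S\rho\gg N$, (A2) holds.

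We have $d(x_r)\ll N$, because $\ell\asymp N$ and $n(\varepsilon'x_r)\ll N$ for every fixed $\varepsilon'>0$. Also $d_S(x_r)/f\asymp r\,d_S(\nu_r)/m_r\ll N$. This is assumed for $\alpha\le1$ and follows from $d_S(\nu_r)\asymp m_r$ for $\alpha>1$. So (A1) holds if $\delta\to0$ slowly enough, and Theorem~\ref{thm:main} applies.

For fixed $b$ we have $m_r\asymp N^{(1-\beta)/\alpha}r^{\beta/\alpha}$. The two entries of $\gamma$ give $m_r\ll r$ and $rm_r\gg N\log N$. The last condition holds because $m_r/r\gtrsim N^{1/\alpha-1}$ and $\alpha<2$.
\end{proof}

In the case of Eq.~\eqref{eq:gamma}, the mean signal and noise variances per feature both converge, so the signal-to-noise ratio is fixed. For example, with $\alpha=3/2$ and $\beta=1/2$, cvPCA returns a power law of exponent $7/6$ at all ranks between $N^{1/2+\varepsilon}$ and $N^{1-\varepsilon}$. The relative scatter around this line vanishes, so the quality of a fit in this range does not reveal the bias.

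\subsection{Log-normal noise}

Now let the noise be independent across features, with variances at the quantiles of a log-normal law. Let $z_n$ be the point above which a standard Gaussian has mass $n/(N+1)$.

\begin{corollary}\label{cor:zipf}
Let $1<\alpha<2$ and $\nu_n=b\,e^{\varsigma z_n}$, with $b,\varsigma>0$ fixed. For each $\varepsilon>0$, simultaneously for $N^{1/\alpha+\varepsilon}\le r\le N^{1-\varepsilon}$,
\begin{equation}
c_r\simeq\frac{\varsigma\,N^{1/\alpha}\,\nu_r^{1-1/\alpha}}{\alpha\,z_r}\;\frac1r,
\qquad\text{and}\qquad \frac{c_{2r}}{c_r}\simeq\frac12 .
\end{equation}
\end{corollary}

\begin{proof}
In this range $z_r\asymp\sqrt{\log N}$ and $m_r=N^{1/\alpha-o(1)}\le N^{-\varepsilon}r$. By Eq.~\eqref{eq:pool}, $\log(x_r/\nu_r)=O(N^{-\varepsilon})$. The Gaussian tail estimate shows that the $\log\nu_n$ have density $(1+o(1))rz_r/\varsigma$ within distance $\delta:=1/\log N$ of $\log x_r$. Take $\rho=rz_r/\varsigma$ and $\rho_S=m_r/\alpha$.

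Since $\alpha<2$, the bounds $\rho_S\rho\ge N^{2/\alpha}$ and $f\ge N^{1/\alpha-1}$ give (A3). Condition (A2) follows as before. For (A1) we use $d_S/f\asymp\rho\le N^{1-\varepsilon/2}$ and
\[
d(x_r)-d_S(x_r)\le\frac{\tr\Gam}{x_r}\lesssim Ne^{-\varsigma z_r}\ll N\delta^2 .
\]
Theorem~\ref{thm:main} gives the first formula. Apply it with $\varepsilon/2$ to both $r$ and $2r$. The second formula follows because $z_r-z_{2r}\to0$.
\end{proof}

The limiting slope is thus that of Zipf's law, independently of $\alpha\in(1,2)$, of the noise amplitude $b$, and of the spread $\varsigma$.

\section{Recovering the latent spectrum}\label{sec:fix}

Equation~\eqref{eq:law} suggests reading $c_r/\lambda_r$ as the fraction of a signal channel held by component $r$. Adding these fractions should count the signal channels. We therefore define
\begin{equation}\label{eq:estimator}
\hat n_S(x):=\sum_{r:\,\lambda_r>x}\frac{c_r}{\lambda_r},\qquad
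\hat\alpha(x):=\frac{\log2}{\log[\hat n_S(x)/\hat n_S(2x)]}.
\end{equation}
Both use only quantities that cvPCA already computes. The next theorem needs no mixing condition and no regularity of the noise spectrum.

\begin{theorem}\label{thm:count}
Let $x=x_{(N)}$ be a sequence of levels and put $M:=n_S(x/64)$. Suppose that
\begin{equation}\label{eq:countcond}
M\to\infty,\qquad d(x)\ll N,\qquad n(x/64)\,d_S(x)\ll NM .
\end{equation}
Let $h$ be a fixed bounded function that vanishes on $[0,1]$, has a limit at infinity, and has finitely many discontinuities. Suppose that only $o(M)$ of the ratios $s_m/x$ lie within any distance $o(1)$ of a discontinuity. Then
\begin{equation}
\frac1M\Bigl[\sum_r h(\lambda_r/x)\,\frac{c_r}{\lambda_r}-\sum_m h(s_m/x)\Bigr]\to0
\quad\text{in probability.}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:count}.

\begin{corollary}\label{cor:fix}
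Let $s_m=Nm^{-\alpha}$ with $\alpha>1$ and $\ell\asymp N$. Let $\Gam$ be any positive definite matrix with $\tr\Gam=O(N)$. For every sequence $1\ll x\ll N$, we have $\hat n_S(x)/n_S(x)\to1$ and $\hat\alpha(x)\to\alpha$ in probability.
\end{corollary}

\begin{proof}
Here $M\asymp d_S(x)\asymp(N/x)^{1/\alpha}\to\infty$. Also $d(x)\le d_S(x)+\tr\Gam/x\ll N$ and $n(x/64)\le65\,d(x)$. Apply Theorem~\ref{thm:count} to the indicators of $(1,\infty)$ and $(2,\infty)$.
\end{proof}

This covers the fixed signal-to-noise cases of Corollaries~\ref{cor:power} and~\ref{cor:zipf}, at the levels where cvPCA reports the wrong exponent.

Theorem~\ref{thm:count} also extends Eq.~\eqref{eq:exponent} to binned spectra. In Corollary~\ref{cor:power}, replace Eq.~\eqref{eq:window} by $1\ll m_r\ll r\ll N$ and keep the extra condition for $\alpha\le1$. Then Eq.~\eqref{eq:countcond} holds at $x=\nu_r$. By Lemma~\ref{lem:sand}, the components with $x<\lambda_j\le2x$ have ranks from $(2^{-1/\beta}+o(1))r$ to $(1+o(1))r$. Taking $h(y)=y\,\mathbf 1_{(1,2]}(y)$ shows that their mean cvPCA value, divided by $m_r\nu_r/r\propto r^{-\alpha_{\rm cv}}$, converges in probability to
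\[
\frac{1}{1-2^{-1/\beta}}\int_{2^{-1/\alpha}}^1y^{-\alpha}\,dy .
\]

\section{Discussion}\label{sec:disc}

Under the conditions of Theorem~\ref{thm:count}, cvPCA assigns the right signal variance to each range of eigenvalues. The bias arises when that variance is plotted against a rank that also counts noise channels. Equation~\eqref{eq:exponent} preserves the sign of $\alpha-1$ but rescales its size. An exponent just above $1$ therefore does not, by itself, show that a code is close to the smoothness bound. Plotting $\lambda_r$ against $\sum_{j\le r}c_j/\lambda_j$ gives a direct check.

We have not analysed recordings, and we do not claim that the cortical exponent is an artefact. The model is Gaussian, and its signal loadings are independent of the noise covariance. Noise aligned with the signal is not covered. Neither is the rescaling of each feature by its standard deviation, which would largely remove the spread of variances used in Corollary~\ref{cor:zipf}. The convergence in that corollary is also slow, since the predicted local slope differs from $1$ at order $(\log N)^{-1/2}$.

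Two ranges of ranks remain open. When $\rho_S\rho\lesssim N$ we expect individual signal channels to appear as peaks in the cvPCA curve. There we have proved only the binned law, and we have not shown that the mixing condition is necessary. At the floor, where $d(x)\asymp N$, Proposition~\ref{prop:compare} still applies, but sample eigenvalues no longer match channel variances and Eq.~\eqref{eq:estimator} would need a deconvolution.

\appendix

\section{Gaussian inequalities and proof of Lemma~\ref{lem:sand}}\label{app:gauss}

We use the following standard facts. Here $\xi$ and $\m Z$ are a standard Gaussian vector and matrix, and $t\ge1$. All constants are absolute, and (G1)--(G3) hold with probability $1-O(e^{-t})$.
\begin{itemize}
\item[(G1)] For a fixed real or complex matrix $\m A$, $|\xi^\top\m A\xi-\tr\m A|\lesssim\sqrt t\,\|\m A\|_2+t\|\m A\|$ (Hanson--Wright~\cite{vershynin}).
\item[(G2)] If $\|\m A_1\|,\|\m A_2\|\le1$, then $\|\m A_1\m Z\m A_2\|\lesssim\|\m A_1\|_2+\|\m A_2\|_2+\sqrt t$ (Chevet's inequality and Gaussian concentration~\cite{vershynin}).
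\item[(G3)] If $0\le\m A\le1$ and $\tr\m A+t\le k$, the sample covariance of $k$ independent $\mathcal N(0,\m A)$ vectors is within $O(\sqrt{(\tr\m A+t)/k})$ of $\m A$ in operator norm~\cite{kl}.
\item[(G4)] A nonzero real polynomial $P(\xi)$ of degree at most two satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$~\cite{janson} and $\Prob\{|P|\le y\|P\|_{L^2}\}\lesssim\sqrt y$~\cite{cw}. If $\E P=0$, the first bound implies that $P\ge0$ and $P\le0$ each have probability at least an absolute constant $p_0>0$.
\end{itemize}

Consider $(\m D+1)^{-1/2}(\m K-\m D)(\m D+1)^{-1/2}$. Its signal block is the error of a sample covariance of $N$ vectors with covariance $\m S(\m S+1)^{-1}$. Its off-diagonal block is $N^{-1/2}\m A_1\m Z\m A_2$, with $\m A_1^2=\m S(\m S+1)^{-1}$ and $\m A_2^2=\Gam(\Gam+1)^{-1}$. Its noise block vanishes. So (G2) and (G3) give Eq.~\eqref{eq:sandK}. If one column of $\m V$ is set to zero, the same argument applies to the other $N-1$ columns, with an extra error $1/N$.

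Since $\m B(\m C+1)^{-1}\m B^\top=\m K(\m K+1)^{-1}$, Jensen's inequality gives
\[
\tr\Sig(\m C+1)^{-1}\le\sum_{m\le\ell}\frac{K_{mm}}{K_{mm}+1}
\le e^\epsilon\sum_{m\le\ell}\frac{|v_m|^2}{s_m+1}.
\]
By (G1), the last sum is $d_S+O(\sqrt{td_S/N}+t/N)$. Together with $\tr\Gam(\m C+1)^{-1}\le\tr\Gam(\Gam+1)^{-1}$, this proves Eq.~\eqref{eq:traces}. Given $\m V$, apply (G3) to the rows of $\m X(\m C+1)^{-1/2}$ to obtain Eq.~\eqref{eq:sandW}. The eigenvalue bound follows from the min--max principle. \qed

\section{The comparison on the sphere}\label{app:sphere}

We prove Eq.~\eqref{eq:sphere}. The comparison of an exponential-quadratic density on the sphere with the direction of a Gaussian vector is borrowed from rejection sampling~\cite{kent}. The additional point is that the factor $|u^\top\m Qu|$ costs only a power of $N$.

Let $g=\m H^{1/2}\xi$ and $u=g/|g|$. The density of $u$ is proportional to $(u^\top\m H^{-1}u)^{-N/2}$. Put
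\[
Y:=\frac{\xi^\top\m H\xi}{|\xi|^2}=\frac1{u^\top\m H^{-1}u},\qquad
P:=g^\top\m Qg,\qquad \psi(y):=(y/N)^{N/2+1}e^{-(y-N)/2}.
\]
We may assume that $P$ is not the zero polynomial. Since $u^\top\m Qu=P/(Y|\xi|^2)$, the left side of Eq.~\eqref{eq:sphere} is a constant independent of $\mathcal E$ times
\[
L(\mathcal E):=\E\Bigl[\mathbf 1_{\mathcal E}(u)\,\psi(1/Y)\,\frac N{|\xi|^2}\,|P|\Bigr].
\]
For $N\ge10$, both $\sup\psi$ and $\|N/|\xi|^2\|_{L^4}$ are bounded by absolute constants. H\"older's inequality and (G4) give $L(\mathcal E)\lesssim\Prob\{u\in\mathcal E\}^{1/2}\|P\|_{L^2}$.

It remains to bound $L$ of the whole sphere from below. On the event $\Omega:=\{|Y-1/N|\le N^{-3/2}\}$ we have $\psi(1/Y)\gtrsim1$. We claim that $\Prob(\Omega)\gtrsim N^{-2}$.

The variable $Y$ is a $2$-Lipschitz function of the uniform vector $\xi/|\xi|$. Let $\varphi$ be $N^{3/2}(Y-1/N)$ truncated to $[-1,1]$. The Poincar\'e inequality on the sphere gives
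\[
\operatorname{Var}\varphi\le\frac{4N^3}{N-1}\,\Prob(\Omega).
\]
The sign of $Y-1/N$ is that of $\xi^\top(\m H-1/N)\xi$, which is centred because $\tr\m H=1$. If $\Prob(\Omega)<p_0/2$, then by (G4) $\varphi$ takes each of the values $\pm1$ with probability at least $p_0/2$. Hence $\operatorname{Var}\varphi\ge p_0$, and the claim follows.

The norm $|\xi|$ is independent of $Y$, so $\Omega\cap\{|\xi|^2\le2N\}$ also has probability $\gtrsim N^{-2}$. By (G4), $|P|\gtrsim N^{-4}\|P\|_{L^2}$ on at least half of this event. Thus $L$ of the whole sphere is $\gtrsim N^{-6}\|P\|_{L^2}$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We remove one channel at a time, as in~\cite{silverstein}. All signal channels turn out to see nearly the same shifted spectral parameter, and so do all noise channels. By (A2), the exact values of the two shifts do not matter.

\emph{Channel formulas.} Let $\m G^{(m)}$ be the resolvent of $\m C-v_mv_m^\top$, and write $v_m=\sqrt{s_m/N}\,\xi_m$. The Sherman--Morrison formula gives
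\begin{equation}\label{eq:sig}
v_m^\top\m Gv_m=\frac{s_m}{s_m-\omega_m},\qquad
\omega_m:=-\frac{N}{\xi_m^\top\m G^{(m)}\xi_m}.
\end{equation}
Put $\m F:=\m S^{1/2}(\m V\m G\m V^\top-1)\m S^{1/2}$. Write column $n$ of $\m V$ as $\m S^{1/2}\xi'_n/\sqrt N$, and let $\m F^{(n)}$ be $\m F$ computed with that column set to zero. The Schur complement formula gives
\begin{equation}\label{eq:noi}
\nu_nG_{nn}=\frac{\nu_n}{\nu_n-\omega'_n},\qquad
\omega'_n:=\omega+\frac1N\,{\xi'_n}^{\!\top}\m F^{(n)}\xi'_n .
\end{equation}
In each formula the standard Gaussian vector is independent of the matrix it multiplies. Both $\m G^{(m)}-\m G$ and $\m F^{(n)}-\m F$ have rank at most one. For the latter, use $1-\m V\m G\m V^\top=[1+\m V(\Gam-\omega)^{-1}\m V^\top]^{-1}$.

We work on the event where Eqs.~\eqref{eq:sandK} and~\eqref{eq:traces} hold, the former also with any one column set to zero. Let $\m J$ consist of the first $\ell$ columns of $(\m K+1)^{-1/2}\m D^{1/2}$. By Eq.~\eqref{eq:sandK}, $\m J^\top\m J\le2\m S(\m S+1)^{-1}$. From $\m B\m G\m B^\top-1=\omega(\m K-\omega)^{-1}$ we obtain
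\begin{equation}\label{eq:F}
\m F=\m J^\top\frac{\omega(\m K+1)}{\m K-\omega}\m J
=-\m J^\top\m J+(1+\omega)\,\m J^\top\frac{\m K}{\m K-\omega}\m J .
\end{equation}
The analogous identity holds for $\m F^{(n)}$. By Eq.~\eqref{eq:angle}, the matrices $\m G,\m G^{(m)},\m F,\m F^{(n)}$ all have norm $O(1/\vartheta)$, and their $\omega$-derivatives have norm $O(1/\vartheta^2)$.

\emph{The two shifts.} Suppose that $I(\omega)=\eta\sum_i\kappa_i/|\kappa_i-\omega|^2\le2T\vartheta$. Separating $\kappa_i\in[1/2,2]$ from the other eigenvalues gives the first bound below. The second follows from it by Cauchy--Schwarz and Eq.~\eqref{eq:traces}:
\begin{equation}\label{eq:apriori}
\sum_{i\le N}\frac{(\kappa_i+1)^2}{|\kappa_i-\omega|^2}\lesssim N,\qquad
\sum_{i\le N}\frac{\kappa_i}{|\kappa_i-\omega|}\lesssim\sqrt{(d+1)N}\ll N\delta .
\end{equation}
With Eq.~\eqref{eq:F} we get $\|\m G\|_2+\|\m F\|_2\lesssim\sqrt N$. Define
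\[
\omega_S:=-\frac N{\tr\m G},\qquad \omega_\Gamma:=\omega+\frac{\tr\m F}N .
\]
Since $\omega\tr\m G=-N+\tr\m C\m G$, Eq.~\eqref{eq:apriori} gives $\omega_S=\omega+o(\delta)$. Moreover $\im\omega_S=N\eta\|\m G\|_2^2/|\tr\m G|^2$, which lies between $\eta$ and $O(\eta)$. Equations~\eqref{eq:F} and~\eqref{eq:apriori} give $|\tr\m F|\ll N\delta$ and
\[
0\le\im\tr\m F\le2\eta\sum_i\frac{\kappa_i(\kappa_i+1)}{|\kappa_i-\omega|^2}\lesssim N\eta .
\]
So both $\omega_S$ and $\omega_\Gamma$ equal $\omega+o(\delta)$ and have imaginary part $\asymp\vartheta$.

\emph{Concentration.} Apply (G1) to the quadratic forms in Eqs.~\eqref{eq:sig} and~\eqref{eq:noi}, for all $m$ and $n$ and all $\omega$ in a grid of mesh $N^{-k}$ in the domain~\eqref{eq:domain}. Since $\ell\le N^{O(1)}$ and $t\gg\log N$, these bounds hold together with overwhelming probability, as do $|\xi_m|^2,|\xi'_n|^2\le2(N+\ell)$. For $k$ large, the derivative bounds extend them to the whole domain with an extra error $O(1)$.

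The rank-one differences change traces and Frobenius norms by $O(1/\vartheta)$. Wherever $I\le2T\vartheta$, we conclude that
\[
|\omega_m-\omega_S|+|\omega'_n-\omega_\Gamma|\lesssim\sqrt{\frac tN}+\frac t{N\vartheta}\ll\vartheta,
\]
because $N\vartheta^2\gtrsim\rho^2/N\gg t$. An $o(\vartheta)$ change of these parameters changes the imaginary part of each channel term by a factor $1+o(1)$. Therefore
\begin{equation}\label{eq:sums}
\im\tr\Sig\m G=(1+o(1))\sum_m\frac{s_m\im\omega_S}{|s_m-\omega_S|^2},\qquad
\im\tr\Gam\m G=(1+o(1))\sum_n\frac{\nu_n\im\omega_\Gamma}{|\nu_n-\omega_\Gamma|^2}.
\end{equation}

\emph{The channel sums.} The function $y\mapsto e^y\im\omega_S/|e^y-\omega_S|^2$ is unimodal, with maximum $O(1/\vartheta)$. Its integral over $[-\delta,\delta]$ is $\pi+o(1)$. Apply (A2) to its level sets and integrate over the level. Since $\rho/N\lesssim\vartheta$, the terms with $|\log s_m|\le\delta$ sum to $(\pi+o(1))\rho_S$. For the other terms $|s_m-\omega_S|\gtrsim\delta(s_m+1)$, so by (A1) they sum to $O(\vartheta d_S/\delta^2)=o(fN\vartheta)$.

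In the same way, the second sum in Eq.~\eqref{eq:sums} is $\pi(\rho-\rho_S)+o(\rho)+O(\vartheta d/\delta^2)$. The lemma follows from $\rho\lesssim N\vartheta$ and (A1). \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

Set $x=1$, assume $|h|\le1$, and put $p:=n(1/64)\le65d\ll N$. Write $\m Xe_i=\sqrt{\kappa_i}\,\xi''_i$. Given $\m V$, the $\xi''_i$ are independent standard Gaussian vectors in $\mathbb R^T$. Let $\mathcal G$ be the event on which
\begin{itemize}
\item the bounds of Lemma~\ref{lem:sand} hold with $t=\sqrt N$, so that $\epsilon\to0$;
\item $|v_m|^2\le2s_m$ and $|\xi''_i|^2\le2T$ for all $m$ and $i$;
\item $\m W\le k_0\m C$, for a large constant $k_0$.
\end{itemize}
By (G1) and (G2), $\Prob(\mathcal G)\to1$. On $\mathcal G$, each of $\m C$ and $\m W$ has at most $p$ eigenvalues above $1/16$.

Let $\m A:=\m C^{1/2}h(\m W)\m C^{-1/2}$, and take matrix entries in the basis $(e_i)$. By Lemma~\ref{lem:reg},
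\begin{equation}\label{eq:split}
\sum_rh(\lambda_r)\frac{c_r}{\lambda_r}
=\sum_i\Pi_{ii}\,h(\m W)_{ii}+\sum_{i\ne k}\Pi_{ik}A_{ki}+\sum_rh(\lambda_r)\zeta_r .
\end{equation}
On $\mathcal G$ the last sum has conditional variance $O(p/T)\to0$. We treat the other two in turn.

\emph{The diagonal sum as a two-step walk.} From the value $s_m$, move to $\kappa_i$ with probability $(v_m^\top e_i)^2/\kappa_i$. From $\kappa_i$, move to $\lambda_r$ with probability $(e_i^\top u_r)^2$. Any remaining probability goes to the value $0$ and stays there. Since $\Pi_{ii}=\sum_m(v_m^\top e_i)^2/\kappa_i$, the diagonal sum equals the mean of $h$ at the endpoint, summed over $m$.

The law of the first step is the spectral measure of $\m K$ at the $m$-th coordinate vector. That of the second is the spectral measure of $\m W$ at $e_i$. Let $\Delta$ be the change of $\log(1+\text{value})$ in either step. On $\mathcal G$, Eqs.~\eqref{eq:sandK} and~\eqref{eq:sandW} and their inverses bound the means of $e^{\Delta}$ and $e^{-\Delta}$ by $e^\epsilon$. So the mean of $\Delta^2$ is $O(\epsilon)$, uniformly in the starting point. By the assumptions on $h$, the $M$ channels with $s_m>1/64$ contribute $\sum_mh(s_m)+o(M)$.

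\emph{Weak channels.} Let $\m L=\m L_0+vv^\top$, where $\m L_0\ge0$ and $|v|^2\le y/4$. Let $\m Q_0$ project onto the eigenvalues of $\m L_0$ above $y/2$. An eigenpair $(\mu_j,l_j)$ of $\m L$ with $\mu_j>y$ satisfies
\[
(1-\m Q_0)l_j=(v^\top l_j)\,(\mu_j-\m L_0)^{-1}(1-\m Q_0)v,
\]
with the inverse taken on the range of $1-\m Q_0$. Hence $|v^\top(1-\m Q_0)l_j|\le\frac12|v^\top l_j|$, so $|v^\top l_j|\le2|v^\top\m Q_0l_j|$ and
\begin{equation}\label{eq:weak}
\sum_{\mu_j>y}\frac{(v^\top l_j)^2}{\mu_j}\le\frac4y\,|\m Q_0v|^2 .
\end{equation}

We use this twice. For the first step take $\m L=\m C$, $v=v_m$ and $y=1/8$, with $s_m\le1/64$. For the second take $\m L=\m X\m X^\top/T$, $v=\sqrt{\kappa_i/T}\,\xi''_i$ and $y=1$, with $\kappa_i\le1/8$ and $\m V$ fixed. In both cases the left side of Eq.~\eqref{eq:weak} is the probability of stepping above $y$. Also $\m Q_0$ is independent of $v$, and $\mathcal G$ implies $\operatorname{rank}\m Q_0\le p$. The expectations of these probabilities on $\mathcal G$ are therefore $O(s_mp/N)$ and $O(\kappa_ip/N)$, respectively.

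The mean position after the first step is $|v_m|^2$, which has expectation $s_m$. So a walk from $s_m\le1/64$ ends above $1$ with a probability whose expectation on $\mathcal G$ is $O(s_mp/N)$. Summing over these channels gives $O(p\,d_S/N)=o(M)$. Thus the diagonal sum is $\sum_mh(s_m)+o(M)$ in probability. If $\pi_k$ denotes the probability of stepping from $\kappa_k$ to above $1$, we have also shown that
\begin{equation}\label{eq:mass}
\E\Bigl[\mathbf 1_{\mathcal G}\sum_k\Pi_{kk}\,\pi_k\Bigr]\lesssim M .
\end{equation}

\emph{The off-diagonal sum.} Given $\m V$, independent sign changes of the $\xi''_i$ preserve their law and the event $\mathcal G$. They multiply $A_{ki}$ by the product of the signs at $k$ and $i$. Distinct unordered pairs $\{i,k\}$ are therefore uncorrelated. Since $\Pi_{ik}^2\le\Pi_{kk}$,
\[
\E\Bigl[\mathbf 1_{\mathcal G}\Bigl(\sum_{i\ne k}\Pi_{ik}A_{ki}\Bigr)^2\Bigr]
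\le2\,\E\Bigl[\mathbf 1_{\mathcal G}\sum_k\Pi_{kk}\,(\m A\m A^\top)_{kk}\Bigr].
\]
On $\mathcal G$ we have $\m W^{1/2}\m C^{-1}\m W^{1/2}\le k_0$, and so
\[
(\m A\m A^\top)_{kk}\le k_0\,\kappa_k\sum_{\lambda_r>1}\frac{(e_k^\top u_r)^2}{\lambda_r}.
\]
For $\kappa_k\le2$ this is at most $2k_0\pi_k$. For $\kappa_k>2$ it is at most $2k_0\kappa_k[(\m W+1)^{-1}]_{kk}\lesssim1$ by Eq.~\eqref{eq:sandW}, while $\pi_k=1-o(1)$. In both cases $(\m A\m A^\top)_{kk}\lesssim\pi_k$. By Eq.~\eqref{eq:mass}, the off-diagonal sum is $O(\sqrt M)=o(M)$ in probability. Equation~\eqref{eq:split} now gives the theorem. \qed

\end{document}
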